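# Reduce more than once: the sample complexity of ICA in nested principal subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for independent component analysis (ICA) need about $D^2$ samples to find a non-Gaussian direction in $D$ dimensions. Projecting onto a few principal components removes this cost if the direction lies in their span. We ask what happens when the direction is spread over the whole spectrum, and whether it then pays to reduce the dimension more than once. Suppose that the leading $d$ components carry a fraction $(d/D)^\beta$ of the direction. For $\beta<1/4$, we prove that $O(\log\log D)$ FastICA steps in growing principal subspaces recover it from $O(D)$ samples. We then give a formula for the number of samples needed to reach any overlap, for any decreasing alignment profile. A polynomial-time algorithm attains it without knowing the profile, and a lower bound for low-degree polynomials matches it up to logarithmic factors. The formula shows that $1/4$ is sharp, and it gives the exact sample exponent for every number of reductions. For $\beta<1/4$, the best single reduction costs $D^{1/(1-\beta)}$ samples, and order $\log\log D$ reductions are necessary for linear sample complexity.

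## 1. Introduction

ICA looks for projections of the inputs that are far from Gaussian, and serves as a tractable model of feature learning. On whitened $D$-dimensional inputs, the best general polynomial-time methods need about $D^2$ samples, and low-degree lower bounds match this rate [2, 6, 19]. Randomly initialised FastICA needs even more [16].

Practitioners therefore begin with principal component analysis (PCA). The paper *Reduce and Conquer* [1] explains this practice with a "subspace model", in which the non-Gaussian direction is a combination of finitely many leading principal components. It shows that PCA followed by gradient ascent succeeds once $n/D\to\infty$.

Exact membership in a finite subspace is a strong requirement. A feature may favour the leading components and still have most of its energy in the tail. A small subspace then misses almost all of it, while a large one restores the quadratic cost. This raises three questions. How little alignment is enough for linear sample complexity? What does a general alignment cost? And is one well-chosen subspace as useful as several?

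**Main contributions** We answer these questions for a single non-Gaussian source.

- FastICA in a growing sequence of principal subspaces needs only $O(D)$ samples, even if each fixed subspace carries a fraction of order $D^{-1/4+\varepsilon}$ of the feature (Section 3).
- For every decreasing profile and every target overlap, we determine the sample complexity up to logarithmic factors (Section 4).
- For power-law profiles, we determine the optimal exponent with $K$ reductions, for every $K$. Whenever reduction improves the exponent at all, no fixed $K$ is optimal (Section 5).

The computational lower bounds are theorems about low-degree polynomials. They are evidence, and not proof, of hardness for all efficient algorithms; see [13] for limits of this inference.

**Further related work** A covariance spike can speed up learning from higher-order statistics, both in classification [4] and in single-index models [3, 15]. Wang [21] initialises a moment estimator at such a spike and obtains a linear rate when the alignment is constant. Grozavescu and Girolami [8] study projection pursuit restricted to one subspace, and Montanari and Richard [14] study tensor PCA with side information. All of these use one distinguished subspace or direction. Power-law alignment has been analysed for kernel regression [17].

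The closest algorithmic idea is due to Xu, Wang and Eldar [22]. They grow the support of a sparse principal component gradually, and bound the cost in terms of its energy profile. Our lower bound builds on the cumulant method of Schramm and Wein [18].

## 2. Background: whitening and the FastICA step

Let the inputs $x\in\mathbb R^D$ be centred, with covariance $\Sigma\succ0$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_D$ and its eigenvectors are $u_1,\dots,u_D$. Reducing to dimension $d$ and whitening replaces $x$ by $W_d^\top x$, where

$$W_d=\big[\hat u_1/\hat\lambda_1^{1/2},\dots,\hat u_d/\hat\lambda_d^{1/2}\big].$$

Here $(\hat\lambda_j,\hat u_j)$ are the eigenpairs of a sample covariance $\hat\Sigma$, or those of $\Sigma$ if it is known.

Write $\hat{\mathbb E}$ for the average over a fresh batch. One **FastICA step in dimension $d$** maps a filter $f\in\mathbb R^D$ to

$$f'\propto W_dW_d^\top\Big(\hat{\mathbb E}[x(f\cdot x)^3]-3\,\hat{\mathbb E}[(f\cdot x)^2]\,\hat{\mathbb E}[x(f\cdot x)]\Big).\tag{1}$$

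On an exactly white batch this is the usual cubic update [10].

We also use a **spectral start in dimension $d$**, following Cardoso [5] and the partial-trace method of [9]. With $b=W_d^\top x$ and $\hat S=\hat{\mathbb E}[bb^\top]$, form

$$G=\hat{\mathbb E}\big[\|b\|^2bb^\top\big]-(\operatorname{tr}\hat S)\hat S-2\hat S^2.\tag{2}$$

The start is $f=W_da$, where $a$ is an eigenvector of $G$ whose eigenvalue has largest modulus.

## 3. FastICA in growing subspaces recovers a spread-out feature from linearly many samples

**Definition of the model** We observe $n$ independent copies of

$$x=\Sigma^{1/2}y,\qquad y=s\,v+(I-vv^\top)z.\tag{3}$$

The vector $v$ has unit norm and $z\sim\mathcal N(0,I)$. The source $s$ is independent of $z$. It has a fixed symmetric sub-Gaussian law, with variance one and $\kappa=\mathbb Es^4-3\ne0$.

The **profile** of $v$ is

$$p_j=(u_j\cdot v)^2,\qquad \theta_d=p_1+\dots+p_d.$$

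The **overlap** of a filter is its squared correlation with the source,

$$m=\operatorname{Corr}(f\cdot x,s)^2=(w\cdot v)^2,\qquad w=\Sigma^{1/2}f/\|\Sigma^{1/2}f\|.$$

Thus $\theta_d$ is the best overlap available in the span of $u_1,\dots,u_d$. The subspace model of [1] has the form (3), with $\theta_r=1$ for some fixed $r$.

Our upper bounds hold in either of two settings:

- $\Sigma$ and its ordered eigenbasis are known, and the spectrum is arbitrary.
- $\Sigma$ is unknown and $\lambda_j\asymp j^{-a}$ for a fixed $a\ge1$. The samples used for PCA count towards $n$.

The inverse-square power spectrum of natural images corresponds to $a=1$.

**Theorem 1 (Linear sample complexity)** *Fix $\beta\in[0,1/4)$ and $c_0,\varepsilon>0$. Suppose that $\theta_d\ge c_0(d/D)^\beta$ for all $d$. There is a schedule of $O(\log\log D)$ FastICA steps in nested principal subspaces, started at random in a subspace of bounded dimension, which uses $O(D)$ samples in total and reaches overlap $1-\varepsilon$ with probability at least $1-\varepsilon$.*

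The proof has two steps.

**Step 1: estimating the subspaces** The signal in the first subspaces vanishes as $D\to\infty$, so an additive error $o(1)$ from PCA could erase it. Lemma 5 gives a bound that preserves even this small signal, after the dimension is enlarged by a constant factor.

**Step 2: growing the subspace** From overlap of order $\theta_d$, one step in dimension $d'$ gives overlap close to $\theta_{d'}$ if the batch is much larger than $d'/(\theta_d^3\theta_{d'})$. For $\beta<1/4$, each step can replace $D/d$ by a fixed smaller power of itself, and the batch sizes sum to $O(D)$. The details are in Appendix A.4.

## 4. One formula gives the sample complexity for every decreasing profile

Define

$$H_d=\frac{d}{\theta_d^2},\qquad H(t)=\min_{d:\ \theta_d\ge t}H_d,\qquad N(\tau)=\sup_{0<t\le\tau}\ \min\Big\{H(t)^2,\ \frac{H(t)}{t^2}\Big\}.\tag{4}$$

The two terms describe two ways of reaching overlap $t$. A spectral start costs $H(t)^2$ samples. A FastICA step from overlap $t/2$ costs $H(t)/t^2$. To reach $\tau$, one pays for the hardest level along the way.

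**The algorithm** After PCA, compute the spectral start in every dimension $d$. Keep the candidate with the largest absolute excess kurtosis on a fresh batch. Then repeat the following $\lceil2\log_2D\rceil$ times. Apply (1) to the current filter in every dimension $d$, and select in the same way among the results and the current filter. All batches have equal size. Undefined or zero candidates are discarded.

**Theorem 2 (Upper bound)** *There is a constant $c$ such that, for every $v$ and $\tau\in(0,1]$, if $n\ge N(\tau)\log^cD$, this algorithm reaches overlap at least $(1-o(1))\tau$ with probability $1-o(1)$. It runs in polynomial time and is given neither $\tau$ nor the profile.*

**The lower bound** For lower bounds, we assume that the source is noisy:

$$s=\sqrt\gamma\,h+\sqrt{1-\gamma}\,g,\qquad 0<\gamma<1.\tag{5}$$

Here $h$ is symmetric and sub-Gaussian with variance one, and $g$ is an independent standard Gaussian. The whitened subspace model of [1] with Rademacher $h$ is an example.

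The estimator knows $\Sigma$ and the profile. The unknown direction is $v=\sum_j\epsilon_j\sqrt{p_j}\,u_j$, with independent uniform signs $\epsilon_j$. Since $v$ and $-v$ give the same data, we estimate $vv^\top$ and set

$$\mathrm{Ov}_{\le L}=\sup_F\frac{\mathbb E[v^\top Fv]}{\sqrt{\mathbb E\|F\|_{\rm F}^2}}.\tag{6}$$

The supremum is over matrices $F$ whose entries are polynomials of degree at most $L$ in the samples. For $F=ww^\top$ with $\|w\|=1$, the ratio is the expected overlap.

**Theorem 3 (Lower bound)** *Assume (5) and $p_1\ge\dots\ge p_D$. There is a constant $c$ such that, for all $L\ge1$ and $\tau\in(0,1]$,*

$$1\le n\le \frac{N(\tau)}{(L\log D)^c}\quad\Longrightarrow\quad \mathrm{Ov}_{\le L}\le(1+o(1))\,\tau+o(n^{-1/4}).$$

This bound applies even when non-Gaussianity is easy to detect and part of $v$ is easy to learn. Its proof reveals that part and shows that the rest stays hidden (Appendix A.6).

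**Power laws** Let $\theta_d=(d/D)^\beta$ with $0<\beta\le1$. Then $H_d=D(d/D)^{1-2\beta}$. For $\beta\ge1/2$ we have $H(t)=D$. For $\beta<1/2$, the minimum of the two terms in (4) equals $D^{4\beta}$ when $t\le D^{-\beta}$, and has order $Dt^{1/\beta-4}$ for larger $t$. This gives three regimes.

| Alignment | Order of $N(\tau)$ |
|---|---|
| $0<\beta<1/4$ | $\max\{D^{4\beta},\ D\tau^{1/\beta-4}\}$ |
| $1/4\le\beta\le1/2$ | $D^{4\beta}$ |
| $1/2\le\beta\le1$ | $D^2$ |

Hence the value $1/4$ in Theorem 1 is sharp. Below it, the overlap grows as $(n/D)^{\beta/(1-4\beta)}$ for $D^{4\beta}\le n\le D$, up to logarithms. Above it, recovery is abrupt.

The intermediate scales are essential. Take $\beta<1/4$, keep $p_1=D^{-\beta}$, and make the remaining $p_j$ equal. Then $H(t)\asymp D$ for $t\ge2p_1$, and (4) gives $N(1)\asymp D^{1+2\beta}$.

## 5. Each additional reduction lowers the exponent

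Fix dimensions $d_1<\dots<d_K<D$, which may depend on the profile. An estimator **uses $K$ reductions** if it sees the whitened data and these $K$ principal subspaces, but has no preferred basis within them. Formally, it is equivariant under every orthogonal map $O$ that preserves all $K$ subspaces:

$$F(Oy^1,\dots,Oy^n)=O\,F(y^1,\dots,y^n)\,O^\top .$$

The estimator may revisit the subspaces and the full space as often as it likes. Whitening followed by ICA has $K=0$. Running ICA in one principal subspace and then refining in the full space has $K=1$. Randomised estimators that are equivariant in law are also covered, since averaging over their randomness preserves the numerator of (6) and cannot increase the denominator.

**Theorem 4 (The value of $K$ reductions)** *Let $\Sigma$ be known, and let $\theta_d=(d/D)^\beta$ with $\beta\in(0,1/2)$ fixed. Put*

$$\chi_K=\Big(1+2\sum_{i=1}^K\Big(\frac1{2\beta}-1\Big)^{i}\Big)^{-1}.$$

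*There is a constant $c$, independent of $K$, with the following properties.*

1. *If $n\ge D^{1+\chi_K}\log^cD$, a polynomial-time algorithm with at most $K$ reductions reaches overlap $1-o(1)$ with probability $1-o(1)$.*
2. *Assume (5) and $n\le D^{1+\chi_K}/(L\log D)^c$. For every choice of the $K$ dimensions, every equivariant estimator of degree at most $L$ has ratio (6) at most $o(1)$.*

We have $\chi_0=1$, which is the familiar quadratic cost. One reduction costs $D^{1/(1-\beta)}$. The exponents $1+\chi_K$ decrease strictly to $\max\{1,4\beta\}$ and never reach it. For $\beta=1/5$, the successive costs are $D^2$, $D^{5/4}$, $D^{19/17}$, and so on.

For $\beta<1/4$ and polylogarithmic degree, the number of reductions needed to work with $D\operatorname{polylog}D$ samples is therefore

$$K=(1+o(1))\,\frac{\log\log D}{\log\big(1/(2\beta)-1\big)}.$$

The number of subspaces in Theorem 1 thus has the optimal order.

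## 6. Concluding perspectives

The ordering of the principal components is more useful for ICA than any one principal subspace. A feature can be learnt from linearly many samples while being almost orthogonal to every subspace of fixed dimension, because each scale supplies the initialisation for the next.

We have treated one source with nonzero kurtosis, and have run no experiments. Several competing sources are a natural next case. It would also be useful to measure $\theta_d$ for filters learnt from images, and to test whether the first layer of a convolutional network enlarges its subspace in stages during training.

## References

[1] Anonymous. Reduce and Conquer: Independent Component Analysis at linear sample complexity. Submitted to the Workshop on High-dimensional Learning Dynamics, 2025.

[2] A. Auddy and M. Yuan. Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156.

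[3] J. Ba, M. Erdogdu, T. Suzuki, Z. Wang and D. Wu. Learning in the presence of low-dimensional structure: A spiked random matrix perspective. *NeurIPS*, 2023.

[4] L. Bardone and S. Goldt. Sliding down the stairs: How correlated latent variables accelerate learning with neural networks. *ICML*, 2024.

[5] J.-F. Cardoso. Source separation using higher order moments. *ICASSP*, 1989.

[6] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[7] B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: Clustering, sparse-clustering, biclustering. Preprint, 2025.

[8] R. D. Grozavescu and M. Girolami. Search dimension in unlabeled projection pursuit: A scaling law for subspace restriction. arXiv:2609.37917.

[9] S. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.

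[10] A. Hyvärinen and E. Oja. Independent component analysis: Algorithms and applications. *Neural Networks*, 13:411–430, 2000.

[11] M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. *Proceedings of the AMS*, 148, 2020.

[12] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23, 2017.

[13] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

[14] A. Montanari and E. Richard. A statistical model for tensor PCA. arXiv:1411.1076.

[15] A. Mousavi-Hosseini, D. Wu, T. Suzuki and M. Erdogdu. Gradient-based feature learning under structured data. *NeurIPS*, 2023.

[16] F. Ricci, L. Bardone and S. Goldt. Feature learning from non-Gaussian inputs: The case of independent component analysis in high dimensions. arXiv:2503.23896.

[17] L. Rizzi, A. Wortsman Zurich and B. Loureiro. Learning between the peaks: Sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.

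[18] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50, 2022.

[19] E. Székely, L. Bardone, F. Gerace and S. Goldt. Learning from higher-order correlations, efficiently. *NeurIPS*, 2024.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[21] R. Wang. Learning a hidden index beyond input-aware feature spans. arXiv:2612.25634.

[22] M. Xu, J. Wang and Y. C. Eldar. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.

## Appendix A. Theoretical analysis

### A.1. Notation and standard inequalities

Constants $C$, and those implicit in $\lesssim$, depend only on the source law, the constants in the spectral assumption, and the parameters declared fixed. Limits are taken as $D\to\infty$ and are uniform in all other parameters. An event has *overwhelming probability* if it fails with probability $D^{-\omega(1)}$.

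Put $M_d=W_d^\top\Sigma^{1/2}$, so that the reduced input is $M_dy$. The vector $y$ is isotropic and uniformly sub-Gaussian. We use two standard inequalities.

*Covariance concentration* [12]. Let $\Gamma\succeq0$ with $\|\Gamma\|\asymp1$. For $\xi\ge1$, the sample covariance of $n$ sub-Gaussian vectors $Ty$, where $TT^\top=\Gamma$, satisfies
$$\|\hat\Gamma-\Gamma\|\lesssim\sqrt{\frac{\operatorname{tr}\Gamma+\xi}{n}}+\frac{\operatorname{tr}\Gamma+\xi}{n}$$
with probability at least $1-2e^{-\xi}$.

*Matrix Bernstein* [20]. Let $Z$ be a random symmetric $d\times d$ matrix with $\|Z\|\le R$ and $\|\mathbb EZ^2\|\le V$. The average of $n$ independent copies is within $C(\sqrt{V\xi/n}+R\xi/n)$ of $\mathbb EZ$, with probability at least $1-2de^{-\xi}$.

### A.2. Estimated principal subspaces preserve a vanishing signal

The next argument uses relative perturbation bounds, in the spirit of [11].

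**Lemma 5** *Suppose that $\lambda_j\asymp j^{-a}$ with $a\ge1$, and that PCA uses $n_0$ samples. There is a constant integer $A$ with the following property. For $d\le D$ and $\xi\ge1$, put*
$$d^+=\min\{Ad,D\},\qquad M=M_{d^+},\qquad \delta=\sqrt{\frac{d\log(eD/d)+\xi}{n_0}}.$$
*If $\delta$ is below a sufficiently small constant, then with probability at least $1-2e^{-\xi}$,*
$$\|MM^\top-I\|\le C\delta,\qquad \|Mv\|\ge\sqrt{\theta_d}-C\delta.$$

When $\Sigma$ is known, these conclusions hold with $A=1$ and $\delta=0$.

**Proof** Let $\mu=\lambda_d/2$ and $B=\Sigma+\mu I$. Then $\operatorname{tr}(\Sigma B^{-1})\lesssim d\log(eD/d)$. Covariance concentration for $B^{-1/2}x$ gives
$$-C\delta B\preceq\hat\Sigma-\Sigma\preceq C\delta B.\tag{A.1}$$
In particular, $|\hat\lambda_j-\lambda_j|\le C\delta(\lambda_j+\mu)$ and $B\preceq2(\hat\Sigma+\mu I)$.

Choose $A$ so that $\lambda_j\le\mu/2$ for $j>Ad$. For small $\delta$, we have $\hat\lambda_j\le\mu$ for $j>d^+$, and $\hat\lambda_j\gtrsim\mu$ for $j\le d^+$. With $W=W_{d^+}$, it follows that $\|W^\top BW\|\lesssim1$. The first claim follows from (A.1) and the identity $MM^\top-I=W^\top(\Sigma-\hat\Sigma)W$.

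Let $P$ project onto $u_1,\dots,u_d$, and let $Q$ project onto the $\hat u_j$ with $j>d^+$. Then
$$QP=(\hat\Sigma Q)(QP)(P\Sigma^{-1})+Q(\Sigma-\hat\Sigma)P\Sigma^{-1}.$$
The first term has norm at most $\|QP\|/2$. The second is $O(\delta)$ by (A.1), because $\|QB^{1/2}\|\le2\sqrt\mu$ and $\|B^{1/2}P\Sigma^{-1}\|\lesssim\mu^{-1/2}$. Hence $\|QP\|\lesssim\delta$.

We may assume $\theta_d>0$. Put $u=Pv/\|Pv\|$. The vector $u'=\Sigma^{1/2}(I-Q)\Sigma^{-1/2}u$ lies in the row space of $M$, and
$$\|u-u'\|\le\|\Sigma^{1/2}Q\|\,\|QP\|\,\|\Sigma^{-1/2}u\|\lesssim\delta.$$
Since $v\cdot u=\sqrt{\theta_d}$, the projection of $v$ onto that row space has norm at least $\sqrt{\theta_d}-C\delta$. The singular values of $M$ are $1+O(\delta)$, which proves the second claim. ∎

### A.3. The effect of one batch

**Lemma 6** *Condition on the PCA batch and on a filter of overlap $m$. Take a fresh batch of size $n_1$. In (a) and (c), assume that $M=M_d$ satisfies $\|MM^\top-I\|\le\eta\le1/2$, and put $\theta=\|Mv\|^2$.*

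*(a) If $m>0$, the overlap $m'$ after step (1) satisfies*
$$\sqrt{m'}\ge\frac{\theta-|Mv\cdot M\Delta|}{\sqrt{1+\eta}\,\big(\sqrt\theta+\|M\Delta\|\big)},\tag{A.2}$$
*where the random vector $\Delta$ obeys, for every fixed vector $a$ and every $r\ge2$,*
$$\|a\cdot\Delta\|_{L^r}\le\frac{(Cr)^C\|a\|}{\sqrt{n_1m^3}}.\tag{A.3}$$

*Now let $\Lambda$ be a sufficiently large fixed power of $\log D$, and suppose that $\Lambda^4\le n_1\le D^3$. Each of the following holds with overwhelming probability.*

*(b) The empirical excess kurtosis of the filter is within $\Lambda/\sqrt{n_1}$ of $\kappa m^2$.*

*(c) If $d\le n_1$, the matrix (2) satisfies $\|G-\kappa\theta\,(Mv)(Mv)^\top\|\le\Lambda d/\sqrt{n_1}$.*

**Proof** Consider a product of at most four unit linear forms in $y$. Its $L^r$ norm is $O(r^2)$. By the Marcinkiewicz–Zygmund inequality, its empirical mean has error $O(r^{5/2}/\sqrt{n_1})$ in $L^r$. Markov's inequality with $r=\log^2D$ proves (b).

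In whitened coordinates, step (1) gives $w'\propto M^\top M\hat g$, where
$$\hat g=\hat{\mathbb E}[y(w\cdot y)^3]-3\,\hat{\mathbb E}[(w\cdot y)^2]\,\hat{\mathbb E}[y(w\cdot y)].$$
The fourth cumulant tensor of $y$ is $\kappa v^{\otimes4}$, so the population version of $\hat g$ is $\kappa(w\cdot v)^3v$. Define $\Delta$ by $\hat g=\kappa(w\cdot v)^3(v+\Delta)$. The preceding moment bound and Hölder's inequality give (A.3). Inequality (A.2) follows from
$$v\cdot M^\top M(v+\Delta)=\theta+Mv\cdot M\Delta,\qquad \|M^\top\|\le\sqrt{1+\eta}.$$

For (c), put $S=MM^\top$ and $\psi=\|b\|^2-\operatorname{tr}S$. Then
$$G=\hat{\mathbb E}[\psi bb^\top]-\hat{\mathbb E}[\psi]\,\hat S-2\hat S^2,\qquad \mathbb E[\psi bb^\top]-2S^2=\kappa\theta\,(Mv)(Mv)^\top.$$
The vector $b$ is $sMv$ plus an independent Gaussian with covariance at most $2I$. Expanding $\|b\|^2$ therefore gives $\|\psi\|_{L^r}\lesssim r\sqrt d$. With overwhelming probability, both $|\hat{\mathbb E}\psi|$ and $\|\hat S-S\|$ are at most $\sqrt{d/n_1}\operatorname{polylog}D$.

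It remains to control $\hat{\mathbb E}[\psi bb^\top]$. Let $\ell=\log^2D$ and $Z=\psi bb^\top\mathbf 1\{|\psi|\le\ell\sqrt d\}$. With overwhelming probability, this truncation changes no sample. By Cauchy–Schwarz it changes the mean by $D^{-\omega(1)}$. On the truncation event $\|b\|^2\lesssim\ell d$, so
$$\|Z\|\lesssim\ell^2d^{3/2},\qquad \mathbb EZ^2\preceq C\ell^3d^2S.$$
Matrix Bernstein bounds the error by $(d/\sqrt{n_1}+d^{3/2}/n_1)\operatorname{polylog}D$. Since $d\le n_1$, this proves (c). ∎

### A.4. Proof of Theorem 1

Fix $\eta>0$ small in terms of $\varepsilon$. Apply Lemma 5 to every $d$, with $\xi=\xi_0d$ for a large constant $\xi_0$. The failure probabilities sum to less than $\varepsilon/3$. Since $d\log(eD/d)/\theta_d\lesssim D$, a batch of size $n_0=O(D)$ then ensures
$$\|M_{d^+}M_{d^+}^\top-I\|\le\eta,\qquad\|M_{d^+}v\|^2\ge(1-\eta)\theta_d\qquad\text{for all }d.$$

**The schedule** Because $\beta<1/4$, there is $\rho\in(0,1)$ with
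$$\alpha:=\rho(1-\beta)-3\beta>0.$$
Let $T=O(\log\log D)$ be the first index with $D^{\rho^T}\le2$. Put $R_k=D^{\rho^k}$ for $k<T$, and $R_T=1$. Set $d_k=\lceil D/R_k\rceil$, so that $d_0=1$ and $d_T=D$. Step $k$ uses dimension $d_k^+$ and a batch of size
$$n_k=\lceil C_1DR_{k-1}^{-\alpha/2}\rceil.$$
The total is $O(D)$, because
$$\sum_{k=1}^TR_{k-1}^{-\alpha/2}\le\sum_{i\ge0}2^{-\alpha\rho^{-i}/2}<\infty.$$

**The induction** Start from a uniformly random unit vector in the whitened subspace of dimension $d_0^+\le A$. With probability at least $1-\varepsilon/3$, its overlap satisfies $m_0\ge c_1\theta_1$, for a constant $c_1\in(0,1/2)$.

Suppose that $m_{k-1}\ge c_1\theta_{d_{k-1}}$, and write $M=M_{d_k^+}$. Use (A.3) with $r=2$, Markov's inequality, and $R_k\ge R_{k-1}^\rho/2$. They give
$$\mathbb P\big(\|M\Delta\|>\eta\|Mv\|\big)\lesssim\frac{d_k}{n_k\theta_{d_{k-1}}^3\theta_{d_k}}\lesssim\frac D{n_k}R_{k-1}^{3\beta}R_k^{\beta-1}\lesssim\frac{R_{k-1}^{-\alpha/2}}{C_1}.$$
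Outside this event, (A.2) yields $m_k\ge(1-O(\eta))\theta_{d_k}$, which continues the induction. For large $C_1$, these failure probabilities sum to less than $\varepsilon/3$. The theorem follows because $\theta_{d_T}=1$. ∎

### A.5. Proof of Theorem 2

Since $N(\tau)\le D^2$, we may discard samples so that $n\le D^3$. There are $O(\log D)$ batches, each of size $n_1$. Enlarge $\Lambda$ so that $\Lambda\ge\log^2D$ and so that (A.3) gives $|a\cdot\Delta|\le\Lambda\|a\|/\sqrt{n_1m^3}$ with overwhelming probability. For large $c$,
$$\nu:=n_1/\Lambda^4\ge N(\tau)\ge1.$$
We use the concentration bounds polynomially many times, each time on a batch independent of the filter. We may therefore assume that all of them hold.

By (4), for every $t\le\tau$ there is a $d$ with $\theta_d\ge t$ that satisfies one of
$$\text{(i)}\quad d^2\le\nu\theta_d^4,\qquad\qquad\text{(ii)}\quad d\le\nu t^2\theta_d^2.$$
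Either condition implies $d\le\nu\theta_d^4$. For every such $d$, Lemma 5 with $\xi=\log^2D$ shows that $M=M_{d^+}$ satisfies
$$\|MM^\top-I\|=o(1),\qquad\theta:=\|Mv\|^2\ge(1-o(1))\theta_d.$$

**Initialisation** Condition (ii) is impossible for sufficiently small $t$, so some $d$ satisfies (i). For any $d$ satisfying (i), the error in Lemma 6(c) is $O(\theta_d^2/\Lambda)$. The signal eigenvalue is $\kappa\theta^2$. By the Davis–Kahan theorem, the spectral start in dimension $d^+$ has overlap at least $(1-o(1))\theta_d$. Moreover, (i) implies $\theta_d\ge\nu^{-1/4}$.

**Selection** By Lemma 6(b), each selection loses at most $O(\nu^{-1/2}/\Lambda)$ in $m^2$, compared with the best candidate. The total loss over all rounds is $o(\nu^{-1/2})$. The current filter is always a candidate. Consequently, throughout the run,
$$m\ge(1-o(1))\theta_d\quad\text{for every }d\text{ satisfying (i)}.\tag{A.4}$$
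In particular, $m\ge\nu^{-1/4}/2$, and each selection loses only a factor $1-o(1)$.

**Growth** Put $t=\min\{2m,\tau\}$. We claim that the next round has a candidate of overlap at least $(1-o(1))t$. The current filter qualifies if $m\ge t$. By (A.4), it also qualifies if (i) holds at level $t$.

In the remaining case, $t/2\le m<t$ and (ii) holds. The bounds on $\Delta$ give
$$\|M\Delta\|\lesssim\frac{\sqrt d}{\Lambda\sqrt{\nu t^3}}\lesssim\frac{\theta}{\Lambda\sqrt t},\qquad |Mv\cdot M\Delta|\lesssim\frac{\sqrt\theta}{\Lambda\sqrt{\nu m^3}}\lesssim\frac{\sqrt{\theta m}}{\Lambda}=o(\theta).$$
Since $\theta\ge(1-o(1))t$, inequality (A.2) yields
$$\sqrt{m'}\ge\frac{1-o(1)}{\theta^{-1/2}+o(t^{-1/2})}\ge(1-o(1))\sqrt t.$$

Thus each round takes $m$ to at least $(1-o(1))\min\{2m,\tau\}$. The initial overlap is at least $D^{-3/4}/2$, so $\lceil2\log_2D\rceil$ rounds suffice. ∎

When $\Sigma$ is known, we have $d^+=d$. The same proof then applies if the algorithm only uses dimensions in a set containing $D$, provided the minimum defining $H(t)$ is restricted to that set.

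### A.6. Proof of Theorem 3

For a set $J\subseteq[D]$ of hidden coordinates, write
$$\vartheta=\sum_{j\notin J}p_j,\qquad\sigma^2=\sum_{j\in J}p_j^2.$$
We work with the whitened samples in the basis $u_1,\dots,u_D$. By (5), each can be represented as
$$y=\sqrt\gamma\,y^\circ+\sqrt{1-\gamma}\,z',\qquad y^\circ=hv+(I-vv^\top)z,\tag{A.5}$$
where $z'$ is an independent standard Gaussian vector.

The first lemma holds for all estimators and handles large overlaps.

**Lemma 7** *For every $L$, we have $\mathrm{Ov}_{\le L}^2\le\vartheta^2+\sigma^2+Cn\sigma^2$.*

**Proof** Let $Y$ denote the data. By Cauchy–Schwarz,
$$\mathrm{Ov}_{\le L}^2\le\sum_{a,b}\mathbb E\big(\mathbb E[v_av_b\mid Y]\big)^2.$$
Pairs with $a,b\notin J$ contribute at most $\vartheta^2$. Pairs with $a=b\in J$ contribute $\sigma^2$.

Now take $a\in J$ and $b\ne a$, and reveal every sign except $\epsilon_a$. Two directions $v,v'$ remain, with $\|v-v'\|^2=4p_a$. Let $P_\pm$ be the corresponding laws of $Y$, and let $R$ be a planar rotation taking $v$ to $v'$. Couple $y^\circ$ with $Ry^\circ$ in (A.5). Convexity of relative entropy gives
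$$\mathrm{KL}(P_+\|P_-)\le\frac{n\gamma}{2(1-\gamma)}\|I-R\|_{\rm F}^2=\frac{4n\gamma p_a}{1-\gamma}.$$
The posterior mean of $\epsilon_a$ has second moment
$$\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\mathrm{KL}(P_+\|P_-).$$
This pair therefore contributes at most $Cnp_a^2p_b$. Summing over such pairs and their transposes proves the lemma. ∎

The second lemma contains the computational obstruction.

**Lemma 8** *Suppose that $\pi,B,\omega>0$ satisfy*
$$\max_{j\in J}p_j\le\pi\le B,\qquad\vartheta\le B,\qquad\sigma^2\le\pi B,\qquad\max\{B,\ n\pi B^3\}\le\omega\le(CL)^{-32},$$
*for a sufficiently large constant $C$. Then*
$$\mathrm{Ov}_{\le L}^2\le\vartheta^2+\sigma^2+(CL)^{32}\omega B^2.$$

**Proof** Condition on the signs outside $J$. A uniform conditional bound implies the unconditional one by Cauchy–Schwarz. Rotate the revealed coordinates so that their part of $v$ is a single deterministic coordinate $v_0=\sqrt\vartheta$, and put $p_0=\vartheta$. The other revealed coordinates are now independent noise and may be dropped.

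By Cauchy–Schwarz, $\mathrm{Ov}_{\le L}^2$ is at most the sum of the squared degree-$L$ correlations of the scalar targets $v_av_b$, over $a,b\in J\cup\{0\}$.

**Cumulants** We use Theorem 2.2 of [18]. Suppose that $Y=X+Z$, where $Z$ is standard Gaussian and independent of $X$ and of a scalar target $U$. Then
$$\sup_{\deg f\le L}\frac{\mathbb E[Uf(Y)]^2}{\mathbb E f(Y)^2}\le\sum_{|\alpha|\le L}\frac{\kappa_\alpha^2}{\alpha!},\qquad\text{where}\quad \sum_\alpha\kappa_\alpha\frac{\xi^\alpha}{\alpha!}=\frac{\mathbb E[Ue^{\xi\cdot X}]}{\mathbb E[e^{\xi\cdot X}]}.$$
The last identity is the generating-function form of the recursion in [18]. The target there is a function of $X$. Replacing $U$ by $\mathbb E[U\mid X]$ changes neither side.

By (A.5), this applies with the rows of $X$ equal to copies of $\sqrt{\gamma'}y^\circ$, where $\gamma'=\gamma/(1-\gamma)$. We compute the cumulants by conditioning on the latent vector; see [7] for a related use of conditioning. We have
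$$\mathbb E[e^{\xi\cdot X}\mid v]=e^{\gamma'\|\xi\|^2/2}\prod_{\mu=1}^n\phi(\xi_\mu\cdot v),\qquad \phi(u)=e^{-\gamma'u^2/2}\,\mathbb Ee^{\sqrt{\gamma'}uh}=\sum_{k\ge0}\phi_k\frac{u^k}{k!}.$$
Here $\phi_0=1$, $\phi_1=\phi_2=\phi_3=0$, and $|\phi_k|\le(Ck)^k$. The Gaussian factor does not depend on $v$, so it cancels:
$$\sum_\alpha\kappa_\alpha\frac{\xi^\alpha}{\alpha!}=\frac{\mathbb E\big[v_av_b\prod_\mu\phi(\xi_\mu\cdot v)\big]}{\mathbb E\big[\prod_\mu\phi(\xi_\mu\cdot v)\big]}.\tag{A.6}$$

View $\alpha$ as a bipartite multigraph between samples and coordinates, without isolated vertices. Put $Q_\alpha=\prod_\mu\phi_{\deg\mu}\prod_jv_j^{\deg j}$. Then (A.6) is equivalent to
$$\kappa_\alpha=\mathbb E[v_av_bQ_\alpha]-\sum_{\alpha'\lneq\alpha}\binom\alpha{\alpha'}\kappa_{\alpha'}\,\mathbb EQ_{\alpha-\alpha'}.\tag{A.7}$$

**Which graphs contribute** Let $\bar\alpha$ be $\alpha$ with an extra edge $ab$. A loop counts twice towards the degree. If $\alpha\ne0$ and $\kappa_\alpha\ne0$, then:

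1. Every sample vertex has degree at least four.
2. Every vertex of $\bar\alpha$ in $J$ has even degree, and hence degree at least two.
3. After vertex $0$ is deleted, $\bar\alpha$ is connected and contains at least one of $a,b$.

The first two properties follow by induction from (A.7). They use $\phi_1=\phi_2=\phi_3=0$ and the symmetry of the signs, respectively.

For the third, set the variables $\xi$ outside the support of $\alpha$ to zero. Since $v_0$ is deterministic, both expectations in (A.6) factor over the components left after deleting $0$. A component containing neither $a$ nor $b$ gives the same factor above and below. The ratio then does not depend on that component's variables, so $\kappa_\alpha=0$. Finally, if both $a$ and $b$ remain, they are joined by the extra edge.

Let $\ell=|\alpha|\le L$. We claim that
$$\kappa_\alpha^2\le(CL)^{4\ell}\prod_jp_j^{\deg_{\bar\alpha}j}.\tag{A.8}$$
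To see this, divide (A.7) by $(CL)^\ell\prod_jp_j^{\deg_{\bar\alpha}(j)/2}$; if this product is zero, then so is $\kappa_\alpha$. The largest resulting absolute value $k_\ell$ satisfies $k_\ell\le1+\sum_{i<\ell}\binom\ell ik_i$. By induction, $k_\ell\le(\ell+1)^\ell$, which gives (A.8).

**Counting** Fix a contributing shape of $\bar\alpha$, with $a$, $b$ and $0$ marked. Suppose that it has $r$ sample vertices and $V$ vertices in $J$. Let $E$ be the total degree of those $V$ vertices.

Deleting $0$ leaves $E-1$ edges, whether one or both ends of the extra edge lie in $J$. Property 3 therefore gives $E-V\ge r$. Property 1 gives $\ell\ge4r$. Vertex $0$ has degree $\ell+2-E$.

For $k\ge2$, we have $\sum_{j\in J}p_j^k\le\sigma^2\pi^{k-2}\le B\pi^{k-1}$. Sum the product in (A.8) over all labels, including those of $a$ and $b$. By property 2, the result is at most
$$n^rB^{\ell+2-E}B^V\pi^{E-V}=n^rB^{\ell+2}\Big(\frac\pi B\Big)^{E-V}\le B^2(n\pi B^3)^rB^{\ell-4r}\le B^2\omega^{\ell/4}.$$

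There are at most $(CL)^{4\ell}$ shapes with $\ell$ edges. Thus the nonempty graphs contribute at most
$$B^2\sum_{\ell\ge4}\big((CL)^8\omega^{1/4}\big)^\ell.$$
After enlarging the constant in the statement, this is at most $(CL)^{32}\omega B^2$. The empty graph contributes $\sum_{a,b}(\mathbb Ev_av_b)^2=\vartheta^2+\sigma^2$. ∎

**Proof of Theorem 3** Choose $t\le\tau$ with $\min\{H(t)^2,H(t)/t^2\}\ge N(\tau)/2$. Let $J_0=\{j:\theta_j\ge t\}$. Its complement has mass less than $t$.

Monotonicity of the profile gives $p_j\le\theta_j/j$. For $j\in J_0$, it follows that $p_j^2\le1/(jH(t))$. Hence
$$\sigma_0^2:=\sum_{j\in J_0}p_j^2\le\frac{\log(eD)}{H(t)}.$$
With $\bar t=\max\{t,\sigma_0\}$, the assumption on $n$ yields
$$n\sigma_0^2\bar t^{\,2}\le\varepsilon_0:=2\log^2(eD)\,(L\log D)^{-c}.\tag{A.9}$$
In particular, $\sigma_0=o(n^{-1/4})$.

Suppose first that $\bar t\ge\varepsilon_0^{1/8}$. Then $n\sigma_0^2\le\varepsilon_0^{1/2}\bar t^{\,2}$. Lemma 7 with $J=J_0$ gives
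$$\mathrm{Ov}_{\le L}^2\le t^2+\sigma_0^2+o(\bar t^{\,2}).$$

Suppose instead that $\bar t<\varepsilon_0^{1/8}$. Set
$$\delta=\frac1{\log D},\qquad\pi=\frac{\sigma_0^2}{\delta\bar t},\qquad B=\frac{2\bar t}\delta,\qquad J=\{j\in J_0:p_j\le\pi\}.$$
The coordinates removed from $J_0$ have mass at most $\sigma_0^2/\pi=\delta\bar t$. Thus $\vartheta\le t+\delta\bar t\le B$. We also have $\pi\le B$ and $\sigma^2\le\pi B$. By (A.9), both $B$ and $n\pi B^3$ are at most $\omega=8\varepsilon_0^{1/8}/\delta^4$. For sufficiently large $c$, we have $(CL)^{32}\omega/\delta^2=o(1)$. Lemma 8 then gives
$$\mathrm{Ov}_{\le L}^2\le(t+\delta\bar t)^2+\sigma_0^2+o(\bar t^{\,2}).$$

In both cases, $\mathrm{Ov}_{\le L}\le(1+o(1))(t+\sigma_0)$, which proves the theorem. ∎

### A.7. Proof of Theorem 4

Put $q=2\beta/(1-2\beta)$. The sequence $H_d$ is increasing, and
$$H_d=D^{1-z}\quad\Longleftrightarrow\quad d=D^{1-z/(1-2\beta)}\quad\Longleftrightarrow\quad\theta_d^{-2}=D^{qz}.$$
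Consider the recursion
$$z_1=\frac{1-\chi}2,\qquad z_{k+1}=qz_k-\chi.\tag{A.10}$$
Its solution is $z_{k+1}=\tfrac12q^k(1-\chi/\chi_k)$.

**Upper bound** Take $\chi=\chi_K$, so that $z_{K+1}=0$. The map $z\mapsto qz-\chi$ is increasing, so its iterates are monotone. Hence $z_1\ge\dots\ge z_{K+1}=0$. Since $\chi_K>4\beta-1$, we also have $z_1\le1-2\beta$.

Set $d_k=\lceil D^{1-z_k/(1-2\beta)}\rceil$. The numbers being rounded lie in $[1,D]$, so rounding costs only constant factors. Run the algorithm of Section 4 using only these dimensions. All its operations are equivariant, and it uses at most $K$ reductions.

For $t\le\theta_{d_1}$, the cost in (4) is at most $H_{d_1}^2\lesssim D^{1+\chi}$. For $\theta_{d_k}<t\le\theta_{d_{k+1}}$, it is at most
$$H_{d_{k+1}}/\theta_{d_k}^2\lesssim D^{1-z_{k+1}+qz_k}=D^{1+\chi}.$$
Part 1 follows from the remark at the end of Appendix A.5.

**Lower bound** Fix any $0=d_0<d_1<\dots<d_K<d_{K+1}=D$, and put $\theta_0=0$. Replace the profile by its average on each block $(d_k,d_{k+1}]$. Denote the resulting quantities by $\bar p$, $\bar\theta$, $\bar H$ and $\bar N$. The profile $\bar p$ is nonincreasing, and $\bar\theta_d\le\theta_d$ by concavity.

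The orthogonal maps preserving the subspaces act transitively on vectors with given block masses. For an equivariant estimator, the numerator and denominator of (6) therefore depend only on those masses. We may thus apply Theorem 3 to $\bar p$. With $\tau=1/\log D$, it suffices to prove
$$\bar N(\tau)\ge D^{1+\chi_K}/\log^CD.\tag{A.11}$$

We first show that, for $0\le k\le K$,
$$\bar H(t)\ge H_{d_{k+1}}/4\qquad\text{whenever }t\in(0,1]\text{ and }t\ge2\theta_{d_k}.\tag{A.12}$$
Let $\bar\theta_d\ge t$, so that $d>d_k$. If $d>d_{k+1}$, then $d/\bar\theta_d^2\ge H_d\ge H_{d_{k+1}}$. If $d\le d_{k+1}$, concavity gives
$$\bar\theta_d/2\le\bar\theta_d-\theta_{d_k}\le d\,\theta_{d_{k+1}}/d_{k+1}.$$
This implies $d/\bar\theta_d^2\ge H_{d_{k+1}}/4$, and proves (A.12).

Now define $z_k$ by $H_{d_k}=D^{1-z_k}$. Let $k_*\in\{0,\dots,K\}$ be the last index with $\theta_{d_{k_*}}\le\tau/2$. Apply (A.12) with $k=0$ and $t\to0$, and then with $t=2\theta_{d_k}$. This gives
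$$16\bar N(\tau)\ge D^{2(1-z_1)},\qquad16\bar N(\tau)\ge D^{1-z_{k+1}+qz_k}\quad(1\le k\le k_*).$$

By the choice of $k_*$, we have $D^{z_{k_*+1}}\le(2/\tau)^{2/q}$. We can therefore replace $z_{k_*+1}$ by zero in these inequalities, at the cost of a power of $\log D$ that does not depend on $K$.

Define $\chi$ by $D^{1+\chi}=\bar N(\tau)\log^CD$, with $C$ large enough to absorb this cost. Then
$$z_1\ge\frac{1-\chi}2,\qquad z_{k+1}\ge qz_k-\chi\quad(1\le k\le k_*),\qquad z_{k_*+1}=0.$$
Comparison with (A.10) yields $0\ge\tfrac12q^{k_*}(1-\chi/\chi_{k_*})$. Hence $\chi\ge\chi_{k_*}\ge\chi_K$. This proves (A.11) and part 2. ∎
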